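# A Series Test for Weak Convergence of Picard Iterates of Asymptotically Demicontractive Operators and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** The implicit schemes of Xu and Lan are designed for Hilbert space operators $T$ that are uniformly Lipschitzian, $(k_n,\kappa)$-asymptotically demicontractive and uniformly asymptotically regular, with $I-T$ demiclosed at zero. For $\kappa=0$, these hypotheses already force $\{T^nx\}$ to converge weakly. We study the case $0<\kappa<1$, $k_n\ge1$, in infinite dimensions. Suppose that the rate $\delta_n$ of asymptotic regularity decreases to zero and that $\inf_n n\delta_n>0$. We prove that all such operators have weakly convergent orbits if and only if
$$\sum_{n=1}^\infty\ \min_{m\ge1}\Big(\frac{k_m^2-1}{m}+m\delta_n^2\Big)<\infty .$$
When the series diverges, even the Cesàro means can fail to converge weakly, for an asymptotically strict pseudocontraction with uniform Lipschitz constant arbitrarily close to one. Thus the theorems of Opial and Baillon fail for asymptotically strict pseudocontractions for every $\kappa>0$. We compute several critical exponents and give an application to variational inequalities.

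**Keywords:** weak convergence; asymptotically demicontractive operator; asymptotically strict pseudocontraction; uniform asymptotic regularity; nonlinear ergodic theorem

**MSC:** 47H09; 47H10; 47H25; 47J25

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space and $C$ is a nonempty closed convex subset of $\mathcal H$. We fix a sequence $\{k_n\}\subset[1,\infty)$ with $k_n\to1$ and write $\varepsilon_n=k_n^2-1$.

Let $\kappa\in[0,1)$. Following Liu [1], an operator $T:C\to C$ with $Fix(T)\ne\emptyset$ is called $(k_n,\kappa)$-*asymptotically demicontractive* if
$$\|T^nx-q\|^2\le k_n^2\|x-q\|^2+\kappa\|x-T^nx\|^2,\qquad x\in C,\ q\in Fix(T),\ n\ge1. \tag{1}$$
Fixed points of such operators are usually approximated by averaging $T^n$ with the identity, which absorbs the last term of (1); see [1,2]. In this spirit, Xu and Lan [3] studied the implicit scheme
$$\begin{cases}y_n=\eta_nx_n+(1-\eta_n)x_{n+1},\\ x_{n+1}=(1-\alpha_n-\beta_n-\gamma_n)f(x_n)+\beta_nx_n+\gamma_n[\lambda_ny_n+(1-\lambda_n)T^ny_n],\end{cases} \tag{2}$$
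where $f$ is a contraction sharing a fixed point with $T$. Besides (1), they assume that $T$ is uniformly Lipschitzian and uniformly asymptotically regular, and that $I-T$ is demiclosed at zero.

The last two assumptions are the classical ingredients for convergence of the Picard iterates $T^nx$ themselves. Opial [4] proved that asymptotically regular orbits of a nonexpansive operator with a fixed point converge weakly, and Bose [5] obtained the analogue for asymptotically nonexpansive operators. Without asymptotic regularity, the Cesàro means still converge weakly, by the theorems of Baillon [6] and of Hirano and Takahashi [7]. All of these results concern $\kappa=0$. The hypotheses of [3] therefore suggest the following question.

**Question 1.** *Under the hypotheses imposed on $T$ in [3], do the iterates $T^nx$, or at least their means, converge weakly when $\kappa>0$? If not, how fast must $\|T^{n+1}x-T^nx\|$ tend to zero?*

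Existing tools give little here. The quasi-Fejér argument [8] applies directly when $k_1=1$ and the steps are square summable. Wihler's recent extension of Opial's theorem [9, Theorem 3.6] assumes that $\lim_n\|T^nx-q\|$ exists for every fixed point $q$, which is the point at issue. The examples of Genel and Lindenstrauss [10] and of Bauschke and Tung [11] rule out strong convergence, but their orbits converge weakly.

We show that the answer is governed by the function
$$\omega(t)=\min_{m\ge1}\Big(\frac{\varepsilon_m}{m}+mt^2\Big),\qquad t>0, \tag{3}$$
where $m$ runs over the integers. Let $0<\kappa<1$, let $\mathcal H$ be infinite-dimensional, and let $\delta_n$ decrease to zero with $\inf_n n\delta_n>0$. Then, under the hypotheses of [3], the rate $O(\delta_n)$ guarantees weak convergence exactly when
$$\sum_{n=1}^\infty\omega(\delta_n)<\infty. \tag{4}$$
The threshold does not move if one decreases $\kappa>0$ or the Lipschitz constant $L>1$, passes to Cesàro means, or strengthens (1) to its two-point form. To our knowledge, neither this criterion nor the resulting failure of the theorems of Opial and Baillon for asymptotically strict pseudocontractions has appeared in the literature.

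Section 2 collects definitions and elementary lemmas. Section 3 proves both directions of the criterion. Explicit thresholds and the application to variational inequalities are in Section 4, and Section 5 lists what remains open.

## 2. Preliminary

**Definition 1.** An operator $T:C\to C$ is called

(i) *$L$-uniformly Lipschitzian* if every $T^n$ is $L$-Lipschitzian;

(ii) *uniformly asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ uniformly on bounded subsets of $C$;

(iii) a *$(k_n,\kappa)$-asymptotically strict pseudocontraction* if, for all $x,y\in C$ and $n\ge1$,
$$\|T^nx-T^ny\|^2\le k_n^2\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2. \tag{5}$$

We say that $I-T$ is *demiclosed at zero* if $x_i\rightharpoonup x$ and $x_i-Tx_i\to0$ imply $Tx=x$.

If $T$ has a fixed point, then (5) implies (1).

**Definition 2.** An *admissible rate* is a nonincreasing sequence $\{\delta_n\}_{n\ge1}$ with $\delta_n\to0$ and $\inf_n n\delta_n>0$. A real matrix $(a_{N,n})$ is *regular* if its rows are absolutely summable and $\sum_na_{N,n}t_n\to t$ as $N\to\infty$ whenever $t_n\to t$.

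The identity matrix and the Cesàro matrix are regular.

**Lemma 1.** *The function $\omega$ is positive and nondecreasing, $\omega(\lambda t)\le\lambda^2\omega(t)$ for $\lambda\ge1$, and $\omega(t)/t\to0$ as $t\to0$. In particular, (4) is unaffected when $\{\delta_n\}$ is multiplied by a positive constant.*

**Proof.** Only the limit needs an argument. For fixed $c>0$, the choice $m=\lceil c/t\rceil$ gives $\omega(t)/t\le\varepsilon_m/c+c+t$. Let $t\to0$ and then $c\to0$. □

**Lemma 2** ([4]). *Let $\emptyset\neq D\subset\mathcal H$. If $\lim_n\|x_n-q\|$ exists for each $q\in D$ and all weak cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly to a point of $D$.*

The next lemma is known (see [2]), and the one after it is a simple composition estimate of the kind studied in [12]. We include the short proofs.

**Lemma 3.** *If $T:C\to C$ satisfies (5), then $I-T$ is demiclosed at zero.*

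**Proof.** By (5), $T$ is Lipschitzian with constant $(k_1+\sqrt\kappa)/(1-\sqrt\kappa)$. Let $x_i\rightharpoonup x$ and $x_i-Tx_i\to0$. Then $x_i-T^mx_i\to0$ for each $m$. With $r=\limsup_i\|x_i-x\|^2$, we get
$$r+\|x-T^mx\|^2=\limsup_i\|T^mx_i-T^mx\|^2\le k_m^2r+\kappa\|x-T^mx\|^2 .$$
Hence $T^mx\to x$, and $Tx=x$ by continuity. □

**Lemma 4.** *If $T_0:C\to C$ satisfies (5) with constant $\kappa/2$, then $T=T_0P_C$ satisfies (5) on $\mathcal H$ with constant $\kappa$. Here $P_C$ is the metric projection.*

**Proof.** We have $T^n=T_0^nP_C$. Put $d=x-y$, $p=P_Cx-P_Cy$ and $g=T^nx-T^ny$. Since $\|p\|^2\le\|d\|^2-\|d-p\|^2$ and $k_n\ge1$,
$$\|g\|^2\le k_n^2\|p\|^2+\tfrac\kappa2\|p-g\|^2\le k_n^2\|d\|^2-(1-\kappa)\|d-p\|^2+\kappa\|d-g\|^2 .\qquad\square$$

## 3. Main Results

We begin with sufficiency, which needs information about one orbit only and no Lipschitz condition.

**Theorem 1.** *Let $T:C\to C$ be $(k_n,\kappa)$-asymptotically demicontractive, and let $\{\delta_n\}$ be an admissible rate satisfying (4). If $x\in C$ and $\|T^{n+1}x-T^nx\|=O(\delta_n)$, then $\lim_n\|T^nx-q\|$ exists for every $q\in Fix(T)$. If also $I-T$ is demiclosed at zero, then $\{T^nx\}$ converges weakly to a fixed point.*

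**Proof.** Put $x_n=T^nx$ and $\Psi_n=\|x_n-q\|^2$. By Lemma 1, we may assume that $\|x_{n+1}-x_n\|\le\delta_n$. From (1),
$$(1-\sqrt\kappa)\|T^ny-q\|\le(k_n+\sqrt\kappa)\|y-q\|,\qquad y\in C, \tag{6}$$
so $\Psi_n\le M$ for some $M\ge1$. Let $m(n)$ attain the minimum in (3) at $t=\delta_n$. Applying (1) to the point $x_n$ and the power $m(n)$ gives
$$\Psi_{n+m(n)}\le\Psi_n+M\varepsilon_{m(n)}+m(n)^2\delta_n^2\le\Psi_n+M\,m(n)\,\omega(\delta_n). \tag{7}$$

By Lemma 1, $m(n)\delta_n\le\omega(\delta_n)/\delta_n\to0$. Admissibility therefore yields $n_0$ such that $m(n)\le n$ for $n\ge n_0$. Define $n_{j+1}=n_j+m(n_j)$. For $n_j\le n<n_{j+1}$ we have $\lceil n/2\rceil\le n_j$, and hence
$$\sum_jm(n_j)\,\omega(\delta_{n_j})\le\sum_n\omega(\delta_{\lceil n/2\rceil})<\infty .$$
By (7), $\{\Psi_{n_j}\}$ converges. Moreover, $\|x_n-x_{n_j}\|\le m(n_j)\delta_{n_j}\to0$ for $n_j\le n<n_{j+1}$, so $\{\Psi_n\}$ converges. The last assertion follows from Lemma 2. □

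The converse requires a construction in two stages. First we build a nonexpansive operator $S$ that carries a unit bump to infinity in $\ell^2$ at speed $O(\delta_n)$. Then we let the passing bump push one extra real coordinate slowly back and forth. The main difficulty is to preserve (5) for all powers at once, and Lemma 8 is the estimate that achieves this.

In Lemmas 5–8, $\{\delta_n\}$ is an admissible rate for which (4) fails, normalized so that $n\delta_n\ge64$ for all $n$. Intervals of indices are sets of integers.

**Lemma 5.** *There are powers of two $s_1<s_2<\cdots$ and $2\le w_1<w_2<\cdots$ such that*
$$s_j\ge32w_j,\qquad \frac1{w_j}\le\delta_{s_j},\qquad\sum_js_j\,\omega(1/w_j)=\infty .$$

**Proof.** For all $r$ with $\delta_{2^r}\le1/2$, let $v_r$ be the power of two with $1/\delta_{2^r}\le v_r<2/\delta_{2^r}$. Then $2\le v_r\le2^r/32$, and $\{v_r\}$ is nondecreasing and unbounded. Let $r_1<r_2<\cdots$ be the indices with $v_{r+1}>v_r$, and put $s_j=2^{r_j}$ and $w_j=v_{r_j}$. The first two properties follow.

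For $r_{j-1}<r\le r_j$ we have $v_r=w_j$, so $\omega(\delta_{2^r})\le4\omega(1/w_j)$. By Cauchy condensation,
$$\infty=\sum_{r>r_1}2^r\omega(\delta_{2^r})\le8\sum_js_j\,\omega(1/w_j).\qquad\square$$

Put $s_0=0$, and divide the positive integers into the blocks $B_j=(s_{j-1},s_j]$. Let $\ell^2_+$ be the nonnegative cone of $\ell^2$ and $\{e_i\}$ the standard basis. Let $\Pi_r$ be the projection onto the first $r$ coordinates, with $\Pi_r=0$ for $r\le0$. Define unit vectors $\psi_j\in\ell^2_+$ by
$$\psi_j(s_{j-1}+i)=\sqrt{2/w_j}\,\sin(\pi i/w_j),\qquad1\le i\le w_j,$$
with all other coordinates zero. Set $p_{s_j}=\psi_{j+1}$ for $j\ge1$, and $p_i=e_{i+1}$ for all other $i\ge1$. Define $S:\ell^2_+\to\ell^2_+$ by
$$(Su)(h)=\Big(\sum_iu(i)^2p_i(h)^2\Big)^{1/2}.$$

Thus the squared coordinates evolve under a Markov kernel, and $\|Su\|=\|u\|$. We shall repeatedly use the inequality
$$\Big|\Big(\sum_ia_i^2\Big)^{1/2}-\Big(\sum_ib_i^2\Big)^{1/2}\Big|^2\le\sum_i(a_i-b_i)^2. \tag{8}$$
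Since $p_i$ is a unit vector supported to the right of $i$, (8) gives
$$\|\Pi_r(Su-Sv)\|\le\|\Pi_{r-1}(u-v)\|. \tag{9}$$
In particular, $\Pi_nS^nu=0$, and $S$ is nonexpansive. The latter is the classical fact that Markov kernels do not increase the Hellinger distance [13]. Since $s_{j-1}+w_j<5s_j/8$, the operator $S$ acts as a pure shift on the last part of each block:
$$(Su)(i)=u(i-1),\qquad 5s_j/8<i\le s_j. \tag{10}$$

Let $V$ be the shift within blocks: $(Vu)(i)=0$ if $i$ is the first index of a block, and $(Vu)(i)=u(i-1)$ otherwise. Define
$$\mathcal E_j(u)=\|(u-Vu)1_{B_j}\|^2,\qquad N_j(u)=\frac{w_j^2}{20}\,\mathcal E_j(u)+\|\Pi_{s_{j-1}}u\|^2,$$
$$K=\{u\in\ell^2_+:\ \|u\|\le1\text{ and }N_j(u)\le1\text{ for all }j\}.$$
The set $K$ is bounded, closed and convex. Since $\mathcal E_j(\psi_j)\le2\pi^2/w_j^2\le20/w_j^2$, it contains $\psi_1$ as well as $0$.

**Lemma 6.** *We have $S(K)\subset K$, and $\|S^{n+1}u-S^nu\|\le9\delta_n$ for all $u\in K$ and $n\ge1$.*

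**Proof.** Put $c=u(s_{j-1})$, with $c=0$ if $j=1$. On $B_j$ we have $Su=((Vu)^2+c^2\psi_j^2)^{1/2}$ coordinatewise. By (8) and (9),
$$\mathcal E_j(Su)\le\mathcal E_j(Vu)+c^2\mathcal E_j(\psi_j)\le\mathcal E_j(u)+\frac{20c^2}{w_j^2},\qquad\|\Pi_{s_{j-1}}Su\|^2\le\|\Pi_{s_{j-1}}u\|^2-c^2 .$$
Hence $N_j(Su)\le N_j(u)$, and $K$ is invariant.

For $u\in\ell^2_+$, put $D_n(u)=\|S^{n+1}u-S^nu\|^2$. This quantity is nonincreasing in $n$ and positively homogeneous of degree two in $u$. Since $(S^nu)^2$ depends linearly on $u^2$, (8) gives, for $v_\alpha\in\ell^2_+$,
$$u^2=\sum_\alpha v_\alpha^2\quad\Longrightarrow\quad D_n(u)\le\sum_\alpha D_n(v_\alpha). \tag{11}$$
If $v(s_l)=0$ for all $l$, then $Sv=Vv$ and $D_0(v)=\sum_l\mathcal E_l(v)$. In particular, $D_0(\psi_l)\le20/w_l^2$.

We claim that
$$D_n(e_i)\le20/w_{l+1}^2\qquad\text{whenever }0\le s_l-i<n. \tag{12}$$
For $i=s_l$, we have $D_n(e_i)=D_{n-1}(\psi_{l+1})\le D_0(\psi_{l+1})$. For $i<s_l$, the vector $p_i$ is supported in $(i,s_l]$, and (11) gives
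$$D_n(e_i)=D_{n-1}(p_i)\le\sum_hp_i(h)^2D_{n-1}(e_h).$$
So (12) follows by downward induction on $i$.

Now let $u\in K$, and choose $j$ with $n\in B_j$. Put $v(i)=0$ for $i\le s_{j-1}$, and
$$v(i)=u(i)\min\{1,(s_l-i)/n\}\qquad\text{for }i\in B_l,\ l\ge j .$$
Then $v(s_l)=0$ for all $l$, and $\mathcal E_l(v)\le2\mathcal E_l(u)+2n^{-2}\|u1_{B_l}\|^2$. If $v(i)\ne u(i)$, then (12) applies with some $l\ge j-1$, so $D_n(e_i)\le20/w_j^2$. By (11),
$$D_n(u)\le D_0(v)+\sum_i\big(u(i)^2-v(i)^2\big)D_n(e_i)\le\sum_{l\ge j}\frac{40}{w_l^2}+\frac2{n^2}+\frac{20}{w_j^2}\le\frac{74}{w_j^2}+\frac2{n^2}.$$
Since $1/w_j\le\delta_{s_j}\le\delta_n$ and $1/n\le\delta_n$, the lemma follows. □

To detect the bump, we use translates of a Haar function. Put
$$\chi_{j,a}=w_j^{-1/2}\big(1_{(a,\,a+2w_j]}-1_{(a+2w_j,\,a+4w_j]}\big),\qquad J_j=\big[\tfrac34s_j,\tfrac{13}{16}s_j\big],$$
$$\phi_j(u)=\max_{a\in J_j}|\langle u,\chi_{j,a}\rangle|,\qquad\mu_j=\min\{1/s_j,\ \omega(1/w_j)\}.$$
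Each $\phi_j$ is a seminorm on $\ell^2$. By the definitions and Lemma 5,
$$\phi_j(u)\le2\|u1_{B_j}\|,\qquad\sum_j\mu_j<1,\qquad\sum_js_j\mu_j=\infty. \tag{13}$$

**Lemma 7.** *Let $z_n=S^n\psi_1$. Then $\phi_j(z_n)\ge1/2$ for all $n\in J_j$.*

**Proof.** The vector $z_n^2$ is the law of a Markov chain $Y_n$, described as follows. Let $\xi_l\in[1,w_l]$ be independent, with laws $\psi_l(s_{l-1}+\cdot)^2$. The chain starts at $\xi_1$ and advances by one at each step, except that from $s_{l-1}$ it advances by $\xi_l$.

Let $s_{j-1}\le n\le s_j-2w_j$, which holds for $n\in J_j$. Since $\sum_{l\le j}w_l\le2w_j$, the chain lies in $B_j$ at time $n$, and
$$Y_n=n+1+\sum_{l\le j}(\xi_l-1)\in(n,\,n+2w_j].$$
Conditioning on $\xi_1,\dots,\xi_{j-1}$ shows that $\|z_n\|_\infty^2\le2/w_j$. Therefore
$$\langle z_n,\chi_{j,n}\rangle=w_j^{-1/2}\sum_iz_n(i)\ge w_j^{-1/2}\frac{\|z_n\|^2}{\|z_n\|_\infty}\ge\frac1{\sqrt2}.\qquad\square$$

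**Lemma 8.** *Let $u,v\in\ell^2_+$, $d_n=S^nu-S^nv$, $m\ge1$ and $E=\|d_0-d_m\|$. There is an absolute constant $c_1$ such that, for $0\le n<m$:*

(i) *if $s_j<16m$, then $\phi_j(d_n)\le32E$;*

(ii) *if $s_j\ge16m$, then $m\mu_j\phi_j(d_n)^2\le c_1(\varepsilon_m\|d_0\|^2+E^2)$.*

**Proof.** By (9), $\|\Pi_rd_0\|\le\|\Pi_rd_m\|+E\le\|\Pi_{r-m}d_0\|+E$. Iterating this inequality gives
$$\|\Pi_rd_0\|\le\lceil r/m\rceil E,\qquad r\ge1. \tag{14}$$
Since $\phi_j(d_n)\le2\|\Pi_{s_j}d_n\|\le2\|\Pi_{s_j}d_0\|$, part (i) follows.

For (ii), we drop the index $j$. Put $R=\lfloor s/(16m)\rfloor\ge1$. Then $s/m\le32R$, so (14) gives $\|\Pi_sd_0\|\le32RE$.

Fix $a\in J$ and put $b=a-n$. For $b\le c\le b+Rm$, the vector $\chi_c$ is supported in $(11s/16,s]$. For these $c$ and all $h\ge0$, (10) gives $\langle d_{h+1},\chi_c\rangle=\langle d_h,\chi_{c-1}\rangle$. Writing $A_r=\langle d_0,\chi_{b+rm}\rangle$, we obtain
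$$\langle d_n,\chi_a\rangle=A_0,\qquad A_r-A_{r-1}=\langle d_0-d_m,\chi_{b+rm}\rangle\quad(1\le r\le R).$$
Let $X_l=\sum_{r=1}^l\chi_{b+rm}$. Then $A_0=A_l-\langle d_0-d_m,X_l\rangle$. Averaging over $1\le l\le R$ yields
$$|A_0|\le\frac{|\langle d_0,X_R\rangle|}{R}+E\max_{l\le R}\|X_l\|\le33E\max_{l\le R}\|X_l\|. \tag{15}$$

We now estimate $\|X_l\|$. With $\Lambda=\{m,2m,\dots,lm\}$,
$$\sqrt w\,X_l(b+i)=\#\big(\Lambda\cap[i-2w,i)\big)-\#\big(\Lambda\cap[i-4w,i-2w)\big).$$
The window $[i-4w,i)$ contains $m$ or $lm$ for at most $8w$ values of $i$, and for these the right side has modulus at most $2w/m+1$. Every other window either misses $\Lambda$ or lies inside $[m,lm]$. In the latter case, we are counting the multiples of $m$ in two intervals of equal length, so the modulus is at most one. Since $X_l$ has at most $4wl$ nonzero coordinates,
$$\|X_l\|^2\le4l+8\Big(\frac{2w}m+1\Big)^2\le20R+\frac{64w^2}{m^2}\le64\Big(\frac sm+\frac{w^2}{m^2}\Big).$$

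Put $c_0=64\cdot33^2$. Combining this estimate with (15) and the trivial bound $\phi(d_n)\le2\|d_0\|$, we get
$$\phi(d_n)^2\le c_0\frac smE^2+\min\Big\{4\|d_0\|^2,\ c_0\frac{w^2}{m^2}E^2\Big\}.$$
Finally, $\mu s\le1$ and, by (3), $m\mu\le\varepsilon_m+m^2/w^2$. Hence
$$m\mu\,\phi(d_n)^2\le2c_0E^2+4\varepsilon_m\|d_0\|^2 .\qquad\square$$

We can now prove the converse of Theorem 1.

**Theorem 2.** *Let $\mathcal H$ be infinite-dimensional, $0<\kappa<1$ and $L>1$. Let $\{\delta_n\}$ be an admissible rate with $\sum_n\omega(\delta_n)=\infty$, and let $\mathcal A$ be a countable family of regular matrices. Then there are $T:\mathcal H\to\mathcal H$ and $x_0\in\mathcal H$ such that:*

(i) *$T$ is an $L$-uniformly Lipschitzian $(k_n,\kappa)$-asymptotically strict pseudocontraction, $Fix(T)$ is a compact line segment, and $I-T$ is demiclosed at zero;*

(ii) *$\sup_{x\in\mathcal H}\|T^{n+1}x-T^nx\|\le\delta_n$ for all $n\ge1$;*

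(iii) *for every $(a_{N,n})\in\mathcal A$, the sequence $\{\sum_na_{N,n}T^nx_0\}_N$ fails to converge weakly.*

**Proof.** Replacing $T$ by $x\mapsto\lambda T(x/\lambda)$ and $x_0$ by $\lambda x_0$, where $\lambda>0$, preserves (i) and (iii) and multiplies the left side of (ii) by $\lambda$. We may therefore assume that $n\delta_n\ge64$ and prove (ii) with $10\delta_n$ on the right.

**Step 1. The operator.** Regard $\ell^2\oplus\mathbb R$ as a closed subspace of $\mathcal H$. Let $\eta\in(0,1]$ and $\sigma=(\sigma_j)\in\{-1,1\}^{\mathbb N}$; both are chosen below. Put
$$\theta_j(u)=\min\{1,\max\{-1,\,8\phi_j(u)-3\}\}.$$
Thus $\theta_j(u)=-1$ when $\phi_j(u)\le1/4$, and $\theta_j(u)=1$ when $\phi_j(u)\ge1/2$. On $C=K\times[-\eta,\eta]$, define
$$T_0(u,t)=\Big(Su,\ \ t+\sum_j\mu_j\sigma_j\big(\eta\theta_j(u)-\sigma_jt\big)_+\Big), \tag{16}$$
where $a_+=\max\{a,0\}$. The second component is a damped version of the play operator of hysteresis theory [14]. It is a convex combination of $t$ and the numbers $\sigma_j\max\{\sigma_jt,\eta\theta_j(u)\}\in[-\eta,\eta]$. Hence $T_0(C)\subset C$. Set $T=T_0P_C$, so that $T^n=T_0^nP_C$.

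The $j$th term in (16) vanishes when $\theta_j(u)=-1$, in particular when $u$ vanishes on $B_j$. Since $\Pi_nS^nu=0$, the only fixed point of $S$ is $0$. Thus $Fix(T)=\{0\}\times[-\eta,\eta]$.

**Step 2. Proof of (i).** Let $(u_n,t_n)$ and $(v_n,t_n')$ be the $T_0$-orbits of $x,y\in C$. Put
$$d_n=u_n-v_n,\qquad\tau_n=t_n-t'_n,\qquad b_{n,j}=\sigma_j\big(\theta_j(u_n)-\theta_j(v_n)\big).$$
Then $|b_{n,j}|\le8\phi_j(d_n)\le16\|d_0\|$.

For real $a,a'$, we have $a_+-a'_+=\lambda(a-a')$ with some $\lambda\in[0,1]$. Hence there are $\lambda_{n,j}\in[0,1]$ with
$$\tau_{n+1}=\tau_n+\sum_j\mu_j\lambda_{n,j}(\eta b_{n,j}-\tau_n).$$
Fix $m\ge1$. By induction, $\tau_m$ is a convex combination of $\tau_0$ and the numbers $\eta b_{n,j}$ with $n<m$, in which $\eta b_{n,j}$ has a weight $\nu_{n,j}\le\mu_j$. By Jensen's inequality and $\|d_m\|\le\|d_0\|$,
$$\|T_0^mx-T_0^my\|^2\le\|x-y\|^2+\eta^2\Sigma,\qquad\Sigma=\sum_{n<m}\sum_j\nu_{n,j}b_{n,j}^2. \tag{17}$$
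The weights have sum at most one, so $\Sigma\le256\|d_0\|^2$.

For a second bound on $\Sigma$, put $E=\|d_0-d_m\|$. By Lemma 8(i), the terms with $s_j<16m$ contribute at most $(256E)^2$. By Lemma 8(ii), each remaining term is at most $64c_1(\varepsilon_m\|d_0\|^2+E^2)/m$. If $\theta_j(u)\ne-1$, then $\|u1_{B_j}\|>1/8$, and for $u\in K$ this happens for at most $64$ indices $j$. So at most $128m$ terms of $\Sigma$ are nonzero. Consequently,
$$\Sigma\le c_2(\varepsilon_m\|d_0\|^2+E^2)$$
for an absolute constant $c_2$.

Choose $\eta$ so small that $1+256\eta^2\le L^2$ and $c_2\eta^2\le\kappa/2$. Note that
$$\|d_0\|\le\|x-y\|,\qquad E\le\|(I-T_0^m)x-(I-T_0^m)y\|.$$
By (17), $T_0$ is $L$-uniformly Lipschitzian and satisfies (5) with constant $\kappa/2$. Lemmas 4 and 3 now give (i), for every choice of $\sigma$.

**Step 3. Proof of (ii).** Since $\Pi_nu_n=0$, only indices with $s_j>n$ contribute to $t_{n+1}-t_n$. Thus
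$$|t_{n+1}-t_n|\le2\eta\sum_{s_j>n}\frac1{s_j}\le\frac4n\le\delta_n .$$
Together with Lemma 6, this gives the bound $10\delta_n$, again for every $\sigma$.

**Step 4. Proof of (iii).** Let $x_0=(\psi_1,0)$, and write $T^nx_0=(z_n,t_n(\sigma))$.

Suppose first that $\sigma_j=\sigma_*$ for all $j>j_0$, and put $g_n=\eta-\sigma_*t_n\ge0$. For $n\ge s_{j_0}$, only indices $j>j_0$ contribute in (16), so $g_{n+1}\le g_n$. For $n\in J_j$ with $j>j_0$, Lemma 7 gives $\theta_j(z_n)=1$, and so $g_{n+1}\le(1-\mu_j)g_n$. The sets $J_j$ are disjoint and $\#J_j\ge s_j/16$. By (13), $g_n\to0$, that is, $t_n\to\sigma_*\eta$.

We finish with a category argument, as in Connor's proof of Steinhaus' theorem [15]. Each $z_n$ has finite support, so each $t_n$ depends on finitely many signs. For $(a_{N,n})\in\mathcal A$, the function $y_N(\sigma)=\sum_na_{N,n}t_n(\sigma)$ is therefore continuous on the compact space $\{-1,1\}^{\mathbb N}$. For every $M$, the sets
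$$\{\sigma:y_N(\sigma)>\eta/2\text{ for some }N\ge M\},\qquad\{\sigma:y_N(\sigma)<-\eta/2\text{ for some }N\ge M\}$$
are open. By regularity, the first contains all sequences that are eventually $1$, and the second contains all sequences that are eventually $-1$. Hence both are dense.

By Baire's theorem, some $\sigma$ belongs to all these sets, for all $M$ and all matrices in $\mathcal A$. For this $\sigma$, the last coordinate of $\sum_na_{N,n}T^nx_0$ has no limit. This proves (iii). □

Theorems 1 and 2 together answer Question 1 for admissible rates.

**Corollary 1.** *Let $\mathcal H$ be infinite-dimensional, $0<\kappa<1$, $L>1$, and let $\{\delta_n\}$ be admissible. Let $\mathcal D$ be the class of $L$-uniformly Lipschitzian, $(k_n,\kappa)$-asymptotically demicontractive operators $T:\mathcal H\to\mathcal H$ such that $I-T$ is demiclosed at zero and $\|T^{n+1}x-T^nx\|=O(\delta_n)$ uniformly on bounded sets. The following are equivalent:*

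(a) *$\sum_n\omega(\delta_n)<\infty$;*

(b) *every orbit of every $T\in\mathcal D$ converges weakly to a fixed point;*

(c) *for every $T\in\mathcal D$ satisfying (5), the Cesàro means of every orbit converge weakly.*

**Remark 1.** None of the restrictions $\kappa>0$, $L>1$ and $\dim\mathcal H=\infty$ can be dropped, because in each excluded case (b) holds at every rate. If $\kappa=0$ or $L=1$, then $\limsup_m\|T^mx-q\|\le\|T^nx-q\|$ for all $n$ and all fixed points $q$, so Lemma 2 applies. In finite dimensions, the orbit has a cluster point $q\in Fix(T)$, and (6) forces convergence to $q$.

## 4. Applications

We first evaluate the criterion in the setting of Corollary 1. Here $\asymp$ denotes equality up to positive constant factors, and $t\to0$.

**Example 1.** If $k_n\equiv1$, then $\omega(t)=t^2$, and the criterion reads $\sum_n\delta_n^2<\infty$. Thus, for any $\kappa\in(0,1)$ and $L>1$, there is an operator all of whose powers are $L$-Lipschitzian $\kappa$-strict pseudocontractions, with
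$$\sup_x\|T^{n+1}x-T^nx\|\le n^{-1/2},$$
for which the conclusions of both Opial's and Baillon's theorems fail.

**Example 2.** Let $k_n-1\asymp n^{-a}$ with $a>0$. The two terms in (3) balance at $m\asymp t^{-2/(a+2)}$, so $\omega(t)\asymp t^{(2a+2)/(a+2)}$. For $0<b\le1$, the rate $n^{-b}$ guarantees weak convergence if and only if
$$(2b-1)(a+1)>1 .$$
If instead $k_n-1\asymp\log^{-a}(n+1)$, the terms balance at $m\asymp t^{-1}\log^{-a/2}(1/t)$, so $\omega(t)\asymp t\log^{-a/2}(1/t)$. In this case, the rate $1/n$ suffices if and only if $a>2$.

**Example 3.** Under the customary hypothesis $\sum_n(k_n-1)<\infty$, the critical exponent is $3/4$. Indeed, each interval $(M,2M]$ contains an $m$ with $\varepsilon_m\le M^{-1}\sum_n\varepsilon_n$. Taking $M=\lceil t^{-2/3}\rceil$ gives $\omega(t)=O(t^{4/3})$, so every rate $n^{-b}$ with $b>3/4$ suffices. On the other hand, for $k_n-1=1/(n\log^2(n+1))$ we have $\omega(t)\asymp t^{4/3}\log^{-2/3}(1/t)$, and the rate $n^{-3/4}$ fails.

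We next turn to the variational inequalities considered in [3]. Let $Q\subset\mathcal H$ be nonempty, closed and convex. Let $F:Q\to\mathcal H$ be $\beta$-inverse strongly monotone, that is, $\langle Fx-Fy,x-y\rangle\ge\beta\|Fx-Fy\|^2$ with $\beta>0$. We seek $q\in Q$ with $\langle Fq,y-q\rangle\ge0$ for all $y\in Q$, using the iteration
$$x_{n+1}=P_Q(x_n-\rho Fx_n),\qquad x_0\in Q. \tag{18}$$
Suppose that a solution exists. For $0<\rho\le2\beta$, Opial's theorem shows that $x_{n+1}-x_n\to0$ implies weak convergence. For every larger step size, a rate is needed.

**Theorem 3.** *Let $\mathcal H$ be infinite-dimensional, let $\rho>2\beta>0$, and let $\{\delta_n\}$ be admissible. The bound $\|x_{n+1}-x_n\|=O(\delta_n)$ implies weak convergence of (18), for all solvable problems $(Q,F)$ as above, if and only if $\sum_n\delta_n^2<\infty$. If the series diverges, even the Cesàro means can fail to converge weakly, with $P_Q(I-\rho F)$ being $L$-uniformly Lipschitzian for any prescribed $L>1$.*

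**Proof.** Sufficiency is the standard quasi-Fejér argument. For a solution $q$, the projection inequality and inverse strong monotonicity give
$$\langle x_n-x_{n+1},x_{n+1}-q\rangle\ge\rho\langle Fx_n-Fq,x_{n+1}-q\rangle\ge-\frac{\rho}{4\beta}\|x_{n+1}-x_n\|^2 .$$
Hence
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+\Big(\frac\rho{2\beta}-1\Big)\|x_{n+1}-x_n\|^2,$$
and $\lim_n\|x_n-q\|$ exists. For $y\in Q$, monotonicity and the projection inequality give
$$\liminf_n\langle Fy,y-x_n\rangle\ge\liminf_n\langle Fx_n,y-x_{n+1}\rangle\ge0.$$
By Minty's lemma, all weak cluster points are solutions, and Lemma 2 applies.

For necessity, apply Theorem 2 with $k_n\equiv1$, $\kappa=1-2\beta/\rho$ and the Cesàro matrix. Put $Q=\mathcal H$ and $F=(I-T)/\rho$. Inequality (5) with $n=1$ says precisely that $F$ is inverse strongly monotone with constant $(1-\kappa)\rho/2=\beta$. The solution set is $Fix(T)\neq\emptyset$, and (18) is the Picard iteration of $T$. □

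## 5. Conclusions

In infinite dimensions, the hypotheses that Xu and Lan place on an asymptotically demicontractive operator do not force weak convergence of its orbits for any $\kappa>0$. For admissible rates of asymptotic regularity, the series test (4) is necessary and sufficient. The same test governs asymptotically strict pseudocontractions and Cesàro means.

Two questions are not settled here.

(i) Does the criterion remain exact for nonincreasing rates with $\liminf_n n\delta_n=0$, such as $1/(n\log(n+1))$? Both of our proofs use admissibility.

(ii) Can the operator $F$ in the counterexample of Theorem 3 be chosen as the gradient of a convex function?
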